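# A Short Proof of Conjugacy for Generalized Labeled Multi-Bernoulli Random Finite Sets

Claude

*Autonomous unpublished manuscript*

Abstract—**A multi-object Bayes filter propagates the distribution of a random set of objects through alternating prediction and update steps. Vo and Vo showed that both steps preserve the generalized labeled multi-Bernoulli (GLMB) family under the standard model, in which objects survive, move and are detected independently, births carry new labels, and clutter is Poisson. We give a short, self-contained proof of this theorem and its explicit formulas, valid whenever those formulas are defined. The proof rests on one lemma: a labeled random finite set is a GLMB if its states are independent, with densities, given a discrete hypothesis, and its weights are then sums of hypothesis probabilities. The prediction follows without evaluating the Chapman-Kolmogorov integral, the update takes one multiplication, and the δ-GLMB recursion follows by renaming the weights.**

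Index Terms—**Random finite set, generalized labeled multi-Bernoulli, conjugate prior, conditional independence, target tracking.**

## I. Introduction

Multi-object estimation is concerned with a population of unknown size, observed through detections that may be missing, spurious or of uncertain origin. Modeling the population as a random finite set (RFS) leads to a Bayes filter whose two steps involve integrals over finite sets [2]. A family of distributions preserved by both steps reduces this filter to a recursion on parameters.

Vo and Vo [1] found such a family, the generalized labeled multi-Bernoulli (GLMB) family. Their main theorem states that it is conjugate for the standard multi-object likelihood and closed under the standard prediction [1, Props. 7, 8]. They also established the δ-GLMB form of the recursion [1, Props. 10, 11], on which implementations are based [3], [4]. See [5] for an overview.

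Several derivations are available. The original manipulates multi-object densities and set integrals, as do the treatment in [6, Ch. 15] and the multi-scan extension in [7]. Mahler has given derivations by probability generating functionals (PGFLs) [8], [9]. García-Fernández, Williams, Granström and Svensson [10] obtain labeled conjugacy by specializing their direct proof for the unlabeled conjugate prior of Williams [11].

This paper proves the theorem by working with the way a GLMB is sampled: a discrete hypothesis is drawn first, and the states are drawn last and independently. For the prediction, we add to the hypothesis the record of which objects survived and which were born. For the update, we add the association of objects with measurements. In each case the states remain independent given the enlarged hypothesis, so the result is again a GLMB.

The ingredients have precedents. Independence given a hypothesis underlies multiple hypothesis tracking [12], [13], whose relation to the RFS filter is studied in [14]. Weights are already interpreted as hypothesis probabilities in [1, Sec. V]. The decomposition of a labeled density into a label distribution and conditional state densities appears in [15], and is developed for GLMBs in [16]. Drawing the states last is an instance of the principle of deferred decisions [17]. Our contribution is to make this interpretation carry the proof, so that most of the calculation becomes unnecessary.

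Section II fixes notation, and Section III presents the sampling lemma. Section IV states the two parts of the theorem, and Section V gives their δ-GLMB form. Section VI compares the argument with earlier ones, and Section VII concludes. The proofs are in the Appendix and use no result of [1].

## II. Background

### A. Notation

The state space $\mathbb X$ and observation space $\mathbb Z$ carry σ-finite reference measures, typically Lebesgue measure. Label spaces and index sets are countable. The finite subsets of $\mathbb L$ form the class $\mathcal F(\mathbb L)$, and sums over label sets run over finite sets only. Following [1], we write
$$\langle f,g\rangle=\int f(x)g(x)dx,\qquad h^X=\prod_{x\in X}h(x),\qquad h^\emptyset=1,$$
and $\delta_Y(X)$ for the indicator of $X=Y$. All integrands are measurable and non-negative, so sums and integrals may be interchanged.

For a finite $\mathbf X\subset\mathbb X\times\mathbb L$, let $\mathcal L(\mathbf X)$ be its set of labels. Let $\Delta(\mathbf X)$ be 1 if the labels are distinct and 0 otherwise. When $\Delta(\mathbf X)=1$, the element with label $\ell$ is written $\mathbf x_\ell=(x_\ell,\ell)$. A *labeled RFS* is an RFS on $\mathbb X\times\mathbb L$ whose labels are always distinct.

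### B. Bayesian Multi-object Inference

The set integral is
$$\int F(\mathbf X)\delta\mathbf X=\sum_{n=0}^\infty\frac1{n!}\sum_{\ell_1,\dots,\ell_n}\int F(\{(x_1,\ell_1),\dots,(x_n,\ell_n)\})\,dx_1\cdots dx_n. \tag{1}$$
Lists in which a labeled state is repeated are excluded; under Lebesgue measure they form a null set. An RFS $\mathbf X$ has *density* $\boldsymbol\pi$ if $\mathrm E[\varphi(\mathbf X)]=\int\varphi(\mathbf X)\boldsymbol\pi(\mathbf X)\delta\mathbf X$ for all $\varphi\ge0$.

For an observation $Z$ with likelihood $g(Z|\mathbf X)$, the posterior is
$$\boldsymbol\pi(\mathbf X|Z)=\frac{g(Z|\mathbf X)\boldsymbol\pi(\mathbf X)}{\int g(Z|\mathbf X')\boldsymbol\pi(\mathbf X')\delta\mathbf X'}. \tag{2}$$

### C. Chapman-Kolmogorov Equation

The transition kernel $\mathbf f(\cdot|\mathbf X)$ is the conditional density of the next multi-object state $\mathbf X_+$ given the current one. The predicted density is
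$$\boldsymbol\pi_+(\mathbf X_+)=\int\mathbf f(\mathbf X_+|\mathbf X)\boldsymbol\pi(\mathbf X)\delta\mathbf X. \tag{3}$$
By total probability, (3) is the density of the set obtained by sampling $\mathbf X$ from $\boldsymbol\pi$ and running the dynamic model for one step. We are free to choose how $\mathbf X$ is sampled.

## III. Labeled Random Finite Sets

This section recalls the GLMB family and describes it by a sampling procedure.

### A. Generalized Labeled Multi-Bernoulli RFS

**Definition 1** ([1, Def. 4]) *A GLMB is a labeled RFS with a density of the form*
$$\boldsymbol\pi(\mathbf X)=\Delta(\mathbf X)\sum_{c\in\mathbb C}w^{(c)}(\mathcal L(\mathbf X))\big[p^{(c)}\big]^{\mathbf X}, \tag{4}$$
*where each $p^{(c)}(\cdot,\ell)$ is a probability density on $\mathbb X$, and the weights $w^{(c)}(L)\ge0$ sum to 1 over $(c,L)\in\mathbb C\times\mathcal F(\mathbb L)$.*

### B. Sampling a GLMB

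By a *hypothesis* we mean a random variable $H$ with countably many values that determines an index $C\in\mathbb C$ and a label set $\Lambda\in\mathcal F(\mathbb L)$. It may hold further information. Consider the following procedure:

- draw $H$;
- given $H$, draw $x_\ell\sim p^{(C)}(\cdot,\ell)$ independently for $\ell\in\Lambda$;
- return $\{(x_\ell,\ell):\ell\in\Lambda\}$.

**Lemma 2** *The returned set has density (4), with*
$$w^{(c)}(L)=\Pr(C=c,\ \Lambda=L). \tag{5}$$
*Every GLMB can be sampled in this way. Moreover, for arbitrary non-negative weights, the set integral of (4) is the sum of the weights.*

Thus, to show that a random set is a GLMB, it suffices to exhibit a suitable hypothesis. Any information in $H$ beyond $(C,\Lambda)$ is summed out in (5) and does not enlarge the index set.

## IV. Generalized Labeled Multi-Bernoulli Recursion

This section states the main theorem of [1]. Propositions 3 and 4 below are its Propositions 7 and 8.

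### A. Multi-object Conjugate Prior

Let $\mathbf X$ have distinct labels and label set $L$. Independently of the others, an object $\mathbf x$ is missed with probability $q_D(\mathbf x)=1-p_D(\mathbf x)$, and otherwise produces one measurement with density $g(\cdot|\mathbf x)$. Independent Poisson clutter with integrable intensity $\kappa$ is added. The likelihood in the theorem is the one specified in [1, (18)]:
$$g(Z|\mathbf X)=\sum_{W\subseteq Z}\pi_D(W|\mathbf X)\,e^{-\langle\kappa,1\rangle}\kappa^{Z-W}. \tag{6}$$
Here $\pi_D$ is the multi-Bernoulli density, a sum over the one-to-one maps $a:W\to L$:
$$\pi_D(W|\mathbf X)=\sum_a\ \prod_{z\in W}p_D(\mathbf x_{a(z)})g(z|\mathbf x_{a(z)})\prod_{\ell\in L-a(W)}q_D(\mathbf x_\ell). \tag{7}$$

Fix $Z=\{z_1,\dots,z_m\}$. Let $\Theta(L)$ be the set of *association maps* $\theta:L\to\{0,\dots,m\}$, meaning those that take no positive value twice. Let $\Theta$ be the union of the $\Theta(L)$ over $L\in\mathcal F(\mathbb L)$. For $\ell$ in the domain of $\theta$, put
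$$\psi_Z(x,\ell;\theta)=\begin{cases}q_D(x,\ell),&\theta(\ell)=0,\\[2pt] p_D(x,\ell)\,g(z_{\theta(\ell)}|x,\ell)/\kappa(z_{\theta(\ell)}),&\theta(\ell)>0,\end{cases} \tag{8}$$
$$\eta_Z^{(c,\theta)}(\ell)=\big\langle p^{(c)}(\cdot,\ell),\psi_Z(\cdot,\ell;\theta)\big\rangle. \tag{9}$$

We say that *the update is defined* if $\kappa>0$ on $Z$, the numbers (9) are finite, and the denominator of (2) is positive and finite. The formulas of [1] presuppose these conditions.

**Proposition 3** *Let the prior be the GLMB (4), let the likelihood be (6), and suppose the update is defined. Then the posterior is the GLMB*
$$\boldsymbol\pi(\mathbf X|Z)=\Delta(\mathbf X)\sum_{c\in\mathbb C}\sum_{\theta\in\Theta}w_Z^{(c,\theta)}(\mathcal L(\mathbf X))\big[p^{(c,\theta)}(\cdot|Z)\big]^{\mathbf X}, \tag{10}$$
*where $w_Z^{(c,\theta)}(L)=0$ for $\theta\notin\Theta(L)$, while for $\theta\in\Theta(L)$ and $\ell\in L$,*
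$$w_Z^{(c,\theta)}(L)=\frac{w^{(c)}(L)\big[\eta_Z^{(c,\theta)}\big]^L}{N},\qquad p^{(c,\theta)}(x,\ell|Z)=\frac{p^{(c)}(x,\ell)\psi_Z(x,\ell;\theta)}{\eta_Z^{(c,\theta)}(\ell)}, \tag{11}$$
*and $N=\sum_{c}\sum_{L}\sum_{\theta\in\Theta(L)}w^{(c)}(L)[\eta_Z^{(c,\theta)}]^L$.*

Remark: The condition $\theta\in\Theta(L)$ is written $\delta_{\theta^{-1}(\{0:|Z|\})}(L)=1$ in [1]. Here and below, a single-object density may be left unspecified because its normalizer is zero or its label lies outside the domain of $\theta$. We take it to be $p^{(c)}(\cdot,\ell)$. Such densities occur only in terms of weight zero.

### B. Multi-object Chapman-Kolmogorov Prediction

Independently of the others, an object $(x,\ell)$ dies with probability $q_S(x,\ell)=1-p_S(x,\ell)$. Otherwise it keeps its label and moves to a state with density $f(\cdot|x,\ell)$. The set $\mathbf X_+$ consists of the survivors and an independent set of births. The births have labels in a space $\mathbb B$ disjoint from $\mathbb L$, and follow the one-term GLMB density
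$$\mathbf f_B(\mathbf Y)=\Delta(\mathbf Y)\,w_B(\mathcal L(\mathbf Y))\,[p_B]^{\mathbf Y}. \tag{12}$$

For a single object with state density $p^{(c)}(\cdot,\ell)$, the probabilities of survival and death are
$$\eta_S^{(c)}(\ell)=\big\langle p_S(\cdot,\ell),p^{(c)}(\cdot,\ell)\big\rangle,\qquad q_S^{(c)}(\ell)=\big\langle q_S(\cdot,\ell),p^{(c)}(\cdot,\ell)\big\rangle. \tag{13}$$
The first agrees with [1, (36)] because $f(\cdot|x,\ell)$ integrates to 1. Given survival, the new state has density
$$p_S^{(c)}(y,\ell)=\big\langle p_S(\cdot,\ell)f(y|\cdot,\ell),p^{(c)}(\cdot,\ell)\big\rangle\big/\eta_S^{(c)}(\ell). \tag{14}$$

**Proposition 4** *Under this dynamic model, the prediction of the GLMB (4) is the GLMB*
$$\boldsymbol\pi_+(\mathbf X_+)=\Delta(\mathbf X_+)\sum_{c\in\mathbb C}w_+^{(c)}(\mathcal L(\mathbf X_+))\big[p_+^{(c)}\big]^{\mathbf X_+}, \tag{15}$$
*where $p_+^{(c)}(\cdot,\ell)$ equals $p_S^{(c)}(\cdot,\ell)$ for $\ell\in\mathbb L$ and $p_B(\cdot,\ell)$ for $\ell\in\mathbb B$, and, for $J\in\mathcal F(\mathbb L)$ and $K\in\mathcal F(\mathbb B)$,*
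$$w_+^{(c)}(J\cup K)=w_B(K)\big[\eta_S^{(c)}\big]^J\sum_{I\in\mathcal F(\mathbb L):\,I\supseteq J}\big[q_S^{(c)}\big]^{I-J}w^{(c)}(I). \tag{16}$$

The contribution of $I$ to (16) is the probability that the index is $c$, the labels present were $I$, the survivors are $J$, and the births are $K$. This record is the hypothesis used in the proof.

## V. The δ-GLMB Recursion

This section recovers Propositions 10 and 11 of [1]. A δ-GLMB density has the form
$$\boldsymbol\pi(\mathbf X)=\Delta(\mathbf X)\sum_{(I,\xi)\in\mathcal F(\mathbb L)\times\Xi}\omega^{(I,\xi)}\delta_I(\mathcal L(\mathbf X))\big[p^{(\xi)}\big]^{\mathbf X}, \tag{17}$$
where the weights $\omega^{(I,\xi)}\ge0$ sum to 1 and each $p^{(\xi)}(\cdot,\ell)$ is a probability density. The single-object quantities below are those of Section IV with $c=\xi$.

**Proposition 5** *Let the prior be (17), and assume the models of Section IV. The prediction is the δ-GLMB indexed by $\mathcal F(\mathbb L\cup\mathbb B)\times\Xi$, with densities $p_+^{(\xi)}$ and weights*
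$$\omega_+^{(J\cup K,\xi)}=w_B(K)\big[\eta_S^{(\xi)}\big]^J\sum_{I\in\mathcal F(\mathbb L):\,I\supseteq J}\big[q_S^{(\xi)}\big]^{I-J}\omega^{(I,\xi)}. \tag{18}$$
*If the update of (17) is defined, the posterior is the δ-GLMB indexed by $\mathcal F(\mathbb L)\times(\Xi\times\Theta)$, with densities $p^{(\xi,\theta)}(\cdot|Z)$ and weights*
$$\omega^{(I,\xi,\theta)}(Z)=\omega^{(I,\xi)}\big[\eta_Z^{(\xi,\theta)}\big]^I\big/N \tag{19}$$
*for $\theta\in\Theta(I)$, and zero otherwise. Here $N$ is the sum of the numerators.*

## VI. Comparison with Earlier Proofs

The table shows what becomes of each stage of the original proof.

| Stage in [1] | In this paper |
|---|---|
| Summation and integration lemmas (Lemmas 12, 3) | Lemma 2, which retains the same $n!$ count |
| Symmetrization and convolution to construct the transition kernel, (11), (12), (25), (31) | Not needed |
| Integration of that kernel, splitting of products, merging of births | Replaced by conditioning on who survives |
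| Likelihood expansion (54), quoted from [2] | Proved by inverting a one-to-one map |
| Multiplication of prior and likelihood | The same step |
| Integration for the Bayes denominator | Read off from Lemma 2 |
| Separate re-indexing calculations for the δ-GLMB | Not needed |

The largest saving is in the prediction. The predicted weights also sum to 1 automatically, since they are probabilities; compare the separate verification in [16]. The last row uses the known equivalence of the GLMB and δ-GLMB forms [4, (5)]. It allows the index set $\Xi$ in place of the set $\mathcal F(\mathbb L)\times\Xi$ used in [1].

In the PGFL approach, prediction is a short substitution once the calculus is available (see, e.g., [11]). That route requires the PGFL of the prior, the PGFL form of the filter, and a passage back to densities, and its update uses functional derivatives. Our prediction argument is the counterpart of that substitution for the random objects themselves, and needs none of these preliminaries. The comparison with [8], [9] concerns the tools required rather than a count of lines, and for [9] it rests on the description in its abstract.

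The proof in [10] avoids PGFLs. It first treats unlabeled sets, which entails sums over decompositions of the state set and auxiliary representations of the likelihood. In return it covers unlabeled priors, which we do not. The multi-scan recursion of [7] avoids integrating over past states by retaining them. It uses an explicit multi-object transition density, and the filtering density is then a marginal of the result.

## VII. Conclusion

Under the standard model, the GLMB recursion expresses one fact: the states remain independent once the discrete record of survivals, births and associations is given. With the sampling lemma, this yields the prediction and update formulas of Vo and Vo, in both GLMB and δ-GLMB form, wherever those formulas are defined.

## Appendix

**Proof of Lemma 2:** Suppose $F\ge0$ vanishes on sets with repeated labels. In (1), each label set of size $n$ is listed in $n!$ orders, all giving the same integral. Hence
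$$\int F(\mathbf X)\delta\mathbf X=\sum_{L}\int_{\mathbb X^L}F(\{(x_\ell,\ell):\ell\in L\})\prod_{\ell\in L}dx_\ell. \tag{20}$$
Let $\mathbf X$ be the returned set and let $\varphi\ge0$. Conditioning on $H$ and grouping its values according to $(C,\Lambda)$ gives
$$\mathrm E[\varphi(\mathbf X)]=\sum_{c,L}\Pr(C=c,\Lambda=L)\int_{\mathbb X^L}\varphi(\{(x_\ell,\ell):\ell\in L\})\prod_{\ell\in L}p^{(c)}(x_\ell,\ell)\,dx_\ell .$$
By (20), this is $\int\varphi\boldsymbol\pi\,\delta\mathbf X$ with $\boldsymbol\pi$ given by (4) and (5).

To sample a prescribed GLMB, draw $H=(c,L)$ with probability $w^{(c)}(L)$. Finally, taking $H$ constant shows that each $\Delta(\mathbf X)\delta_L(\mathcal L(\mathbf X))[p^{(c)}]^{\mathbf X}$ integrates to 1, which gives the last assertion. □

**Proof of Proposition 3:** Both (2) and (10) vanish on sets with repeated labels, so let $\mathbf X$ have distinct labels and label set $L$. Given a pair $(W,a)$ in (6)–(7), put $\theta(\ell)=j$ if $a(z_j)=\ell$, and $\theta(\ell)=0$ if $\ell\notin a(W)$. This is a bijection from such pairs onto $\Theta(L)$. Since $\kappa^{Z-W}=\kappa^Z/\kappa^W$, the pair contributes $\lambda[\psi_Z(\cdot;\theta)]^{\mathbf X}$ to the likelihood, where $\lambda=e^{-\langle\kappa,1\rangle}\kappa^Z$. Therefore
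$$\begin{aligned}g(Z|\mathbf X)\boldsymbol\pi(\mathbf X)&=\lambda\sum_{c}\sum_{\theta\in\Theta(L)}w^{(c)}(L)\big[p^{(c)}\psi_Z(\cdot;\theta)\big]^{\mathbf X}\\&=\lambda\sum_{c}\sum_{\theta\in\Theta(L)}w^{(c)}(L)\big[\eta_Z^{(c,\theta)}\big]^L\big[p^{(c,\theta)}(\cdot|Z)\big]^{\mathbf X}.\end{aligned}$$
The second equality holds everywhere if the numbers (9) are positive. Otherwise it holds almost everywhere, since a factor with integral zero vanishes almost everywhere. By Lemma 2, the set integral is the sum of the weights, namely $\lambda N$. Dividing by it gives (10). □

**Proof of Proposition 4:** By Lemma 2, we may sample the prior by drawing $(c,I)$ and then the states. Independently, we sample the births by drawing $K\sim w_B$ and then their states. Run the dynamic model, and let $J\subseteq I$ be the set of surviving labels.

Given $(c,I,K)$, the objects, each taken together with its survival and motion, are independent. Specifying $J$ imposes one event $E_\ell$ on each object $\ell\in I$: survival if $\ell\in J$, and death otherwise. By (13), the hypothesis $H=(c,I,J,K)$ therefore has probability
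$$w^{(c)}(I)\,w_B(K)\,\big[\eta_S^{(c)}\big]^J\big[q_S^{(c)}\big]^{I-J}. \tag{21}$$

Independent objects remain independent when each is conditioned on an event of its own. Indeed, $\Pr(\bigcap_\ell A_\ell\mid\bigcap_\ell E_\ell)=\prod_\ell\Pr(A_\ell|E_\ell)$ whenever $A_\ell$ concerns only object $\ell$ (for a birth, take $E_\ell$ to be the sure event). Hence, given any value of $H$ with positive probability, the new states are independent. Their densities are (14) for $\ell\in J$ and $p_B(\cdot,\ell)$ for $\ell\in K$, that is, $p_+^{(c)}(\cdot,\ell)$.

Lemma 2 now applies with index $c$ and label set $J\cup K$. This union determines $J$ and $K$, because $\mathbb L$ and $\mathbb B$ are disjoint. The weight (5) is thus the sum of (21) over $I\supseteq J$, which is (16). □

Remark: The proof identifies the predicted distribution, and hence its density up to a null set. If equality at every point is wanted, it can be checked for the version of the kernel in [1, (25), (26), (31)]. For distinct labels, with current label set $I$ and new states $y_\ell$, $\ell\in J\cup K$, that version is zero unless $J\subseteq I$, and otherwise equals
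$$w_B(K)\prod_{\ell\in K}p_B(y_\ell,\ell)\prod_{\ell\in J}p_S(\mathbf x_\ell)f(y_\ell|\mathbf x_\ell)\prod_{\ell\in I-J}q_S(\mathbf x_\ell).$$
By (20) and independence, this is the kernel of the model in Section IV-B. Integrating each $x_\ell$ against $p^{(c)}(\cdot,\ell)$ and multiplying by $w^{(c)}(I)$ gives (21) times $[p_+^{(c)}]^{\mathbf X_+}$. Summing over $(c,I)$ gives (15) at every $\mathbf X_+$.

**Proof of Proposition 5:** Only the term $I=\mathcal L(\mathbf X)$ contributes to the sum over $I$ in (17). Hence (17) is exactly (4) with $\mathbb C=\Xi$ and $w^{(\xi)}(I)=\omega^{(I,\xi)}$. Apply Propositions 4 and 3, and read the same identity in reverse. Then (16) becomes (18), and the weights in (11) become (19). □
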